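# THE STEINER $k$-CUT PROBLEM: A $2-\Omega(\log\log k/\sqrt{\log k})$ APPROXIMATION AND A REDUCTION TO $k$-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Steiner $k$-cut problem, edges of least total weight must be deleted from an undirected graph so that at least $k$ components meet a given terminal set $X$. The best published polynomial-time approximation ratio is $2-2/k$. We give a deterministic polynomial-time algorithm with ratio $2-\Omega(\log\log\kappa/\sqrt{\log\kappa})$, where $\kappa=\max\{3,\min\{k,|X|-k\}\}$. We also show that any $(2-\varepsilon)$-approximation for the weighted $k$-cut problem (the case in which every vertex is a terminal) yields a $(2-\Omega(\varepsilon))$-approximation for the Steiner $k$-cut problem. The hidden constants are absolute, though small.

**Key words.** Steiner $k$-cut, $k$-cut, multiway cut, small-set expansion, linear program, approximation algorithm

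**AMS subject classifications.** 68W25, 90C22, 90C27

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with nonnegative rational edge weights $w$, let $X\subseteq V$ be a set of terminals, and let $2\le k\le |X|$. The Steiner $k$-cut problem asks for a lightest edge set whose removal leaves at least $k$ components that contain terminals. The case $X=V$ is the $k$-cut problem, and the case $|X|=k$ is the multiway cut problem.

Chekuri, Guha, and Naor [6] gave a $(2-2/k)$-approximation using Gomory–Hu trees and a $(2-2/|X|)$-approximation by rounding a linear program (LP). They also showed that the second ratio is the integrality gap of their LP. The ratio $2-2/k$ was obtained independently by Maeda, Nagamochi, and Ibaraki (see [6]) and by Zhao, Nagamochi, and Ibaraki [16]. We know of no better published polynomial-time ratio when $k$ is part of the input.

More is known about the two special cases. For multiway cut, Călinescu, Karloff, and Rabani [3] obtained the ratio $1.5-1/k$, and Brakensiek et al. [2] recently reached $1.2787$. For $k$-cut, Saran and Vazirani [14] obtained $2-2/k$, and Xiao, Cai, and Yao [15] obtained roughly $2-h/k$ in time $|V|^{O(h)}$. Gupta, Lee, and Li [7] achieved a constant below 2 in fixed-parameter time, and Lokshtanov, Saurabh, and Surianarayanan [10] gave a parameterized approximation scheme. Manurangsi [11] showed that, under the Small Set Expansion Hypothesis, it is NP-hard to approximate $k$-cut within any constant below 2. The question for polynomial time is therefore how slowly the ratio can approach 2.

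### 1.1. Results

Our main result is a deterministic polynomial-time algorithm for the Steiner $k$-cut problem with ratio
$$2-c\,\frac{\ln\ln\kappa}{\sqrt{\ln\kappa}},\qquad \kappa=\max\{3,\min\{k,|X|-k\}\},$$
where $c>0$ is an absolute constant (Theorem 6.1). The distance from 2 thus grows from order $1/k$ to at least order $\log\log k/\sqrt{\log k}$. We have not optimized $c$, and the bound improves on $2-2/k$ once $k$ exceeds an absolute constant.

Our second result is that a $(2-\varepsilon)$-approximation for $k$-cut, used as a black box, gives a $(2-c'\varepsilon)$-approximation for Steiner $k$-cut, for an absolute constant $c'>0$ (Theorem 6.3). In [6] two particular $k$-cut techniques were extended to the Steiner problem. The reduction shows that every improvement on the factor 2 extends, up to a constant factor in the improvement.

To beat the factor 2 one must find cuts that share edges, and nonterminals can hide this sharing. For example, take a weighted clique on $k$ nonterminals with all degrees equal to $\lambda$, and attach a terminal to each vertex by an edge slightly lighter than $\lambda$. The minimum isolating cuts are the pendant edges and share nothing, yet cutting the clique costs about half as much. Moreover, we do not know which terminals to separate.

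Section 2 reduces to instances in which nearly all the cost comes from cuts of about the same weight. Section 3 finds small dense sets in an auxiliary graph that records shared edges. Section 4 builds such a graph by eliminating the nonterminals. Section 5 shows that the optimum survives this elimination, and section 6 derives the two results.

Several ingredients come from earlier work.

- Cutting each terminal from its predecessors is in the spirit of Hao and Orlin [8]. Naming a part by its first element is the idea of representatives formulations [4].
- Lemma 4.1 is the rounding of [3], with one label always placed last.
- Making near-minimum cuts laminar and looking for shared edges among siblings is due to Gupta, Lee, and Li [7], who did this for $k$-cut in fixed-parameter time.
- Section 3 combines a relaxation like that of Raghavendra, Steurer, and Tetali [13], the random walk argument of Arora, Barak, and Steurer [1] (see also [9, 12]), and a discrete form of Gaussian rounding [5, 13].
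- Lemma 6.2 refines the reduction in [11].

## 2. A greedy ordering and an LP for the cheap cuts

For $U\subseteq V$ let $\partial U$ be the set of edges leaving $U$, and let $d(U)=w(\partial U)$. Recall that $d(U)+d(U')$ is at least $d(U\cap U')+d(U\cup U')$ (submodularity) and at least $d(U\setminus U')+d(U'\setminus U)$ (posimodularity). We write $w(U,U')$ for the weight between disjoint sets. For $g:V\to\mathbb R$ and $F\subseteq E$ let
$$\operatorname{var}(g;F)=\sum_{uv\in F}w(uv)\,|g(u)-g(v)|=\int w\big(F\cap\partial\{g>\theta\}\big)\,d\theta,$$
and let $\operatorname{var}(g)=\operatorname{var}(g;E)$.

We order the terminals as follows. Choose $t_0$ arbitrarily. For $j\ge1$ let $t_j$ be a remaining terminal whose minimum cut from $\{t_0,\dots,t_{j-1}\}$ is lightest. Let $C_{t_j}$ be the side of that cut containing $t_j$, and let $\nu(t_j)=d(C_{t_j})$. Enlarging the set of predecessors cannot make a cut cheaper, so $\nu(t_1)\le\nu(t_2)\le\cdots$. For a set of terminals, $\nu$ denotes the sum of these values.

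The *leader* of a vertex set is its first terminal. Every set $U$ with leader $t\ne t_0$ satisfies $d(U)\ge\nu(t)$. Put
$$K=\{t_1,\dots,t_{k-1}\},\qquad \lambda=\nu(t_{k-1}).$$
The *greedy solution* $\bigcup_{t\in K}\partial C_t$ is feasible and has weight at most $\nu(K)$.

**Proposition 2.1.** *An edge set that separates $q\le k$ terminals pairwise can be completed to a solution at an additional cost of at most $(k-q)\lambda$.*

*Proof.* While fewer than $k$ components contain terminals, some $t_i,t_j$ with $i<j<k$ lie in one component. Removing $\partial C_{t_j}$ separates them and costs at most $\lambda$. $\square$

Fix an optimal partition $V_0,\dots,V_{k-1}$ of $V$, with a terminal in every part and $t_0\in V_0$. Let $a_i=d(V_i)$, so that $\sum_i a_i=2\,\mathrm{OPT}$. Let $s_i$ be the leader of $V_i$, and let $K^*=\{s_1,\dots,s_{k-1}\}$. Since $|K|=|K^*|$,
$$2\,\mathrm{OPT}-\nu(K)=a_0+\sum_{i\ge1}\big(a_i-\nu(s_i)\big)+\sum_{t\in K\triangle K^*}|\nu(t)-\lambda|. \tag{1}$$
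Every term on the right is nonnegative. Thus, if the greedy solution is poor, most terminals with $\nu(t)$ well below $\lambda$ belong to $K^*$. The next lemma takes advantage of this.

**Lemma 2.2.** *For each prefix $L=\{t_1,\dots,t_\ell\}$ of $K$, we can find in polynomial time a solution of weight at most $2\,\mathrm{OPT}+2\nu(L\setminus K^*)-\nu(L)/96$.*

*Proof.* We solve the following LP, in which $x_t(v)\ge0$ indicates that the part containing $v$ has leader $t$:
$$\begin{aligned}
\min\ \sum_{t\in X}\operatorname{var}(x_t)\quad\text{subject to:}\quad
&\textstyle\sum_t x_t(v)=1 && v\in V,\\
&x_t(s)=0 && s\in X\text{ earlier than }t,\\
&x_s(s)=1 && s\in L,\\
&\textstyle\sum_t x_t(t)\ge k.
\end{aligned}$$
If we remove the optimal cut and the cuts $\partial C_s$ for $s\in L\setminus K^*$, every $s\in L$ leads its component. Assigning the components without terminals to $t_0$ gives a feasible point. Hence the LP value is at most $2\,\mathrm{OPT}+2\nu(L\setminus K^*)$.

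Let $x$ be optimal. Independently for each $s\in L$, choose $\theta_s$ uniformly in $(0,1)$, put $R_s=\{x_s>\theta_s\}$, and toss a fair coin. Call $s$ *active* if the coin shows heads and $\theta_s>1/2$. All other terminals except $t_0$ are *passive*. The set $R_s$ has leader $s$, and the sets of active terminals are disjoint.

Remove $\partial R_s$ for every active $s$. For passive $t$, let $\nu'(t)$ be the weight of a minimum cut between $t$ and its predecessors in the remaining graph. Remove these cuts for all passive $t\in L$, and for the $k-1-\ell$ terminals outside $L\cup\{t_0\}$ with smallest $\nu'$. The result is feasible.

To bound its weight, let $g_t$ be the indicator of $R_t$ for $t\in L$, and let $g_t=x_t$ otherwise. Let $E_{s,t}$ be the set of edges $uv$ such that $R_s$ contains some but not all of $t,u,v$. The active sets and the complement of their union partition $V$. For passive $t$ and $0<\theta<g_t(t)$, intersect $\{g_t>\theta\}$ with the class of this partition that contains $t$. The resulting set has leader $t$. Its remaining boundary edges lie in $\partial\{g_t>\theta\}$ and in no $E_{s,t}$ with $s$ active. Therefore
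$$g_t(t)\,\nu'(t)\le\operatorname{var}\Big(g_t;\,E\setminus\bigcup_{s\text{ active}}E_{s,t}\Big).$$
For fixed $t$, an edge belongs to at most three of these sets $E_{s,t}$. The values $x_t(t)\le 1$ for $t\notin L\cup\{t_0\}$ sum to at least $k-1-\ell$. It follows that the solution has weight at most
$$\Phi=\sum_{t\ne t_0}\operatorname{var}(g_t)-\frac13\sum_{s\text{ active}}\ \sum_{t\text{ passive}}\operatorname{var}(g_t;E_{s,t}).$$

We claim that for every $s\in L$,
$$\sum_{t\in X\setminus\{s\}}\operatorname{var}(x_t;E_{s,t})\ge(1-\theta_s)\,\nu(s). \tag{2}$$
Let $y$ be the sum of the $x_t$ with $t\in R_s\setminus\{s\}$, and let $y'$ be the sum of the $x_t$ with $t\notin R_s$. Consider
$$h=y+\max\{x_s-\theta_s,0\}=\max\{y,\ 1-\theta_s-y'\}.$$
This function equals $1-\theta_s$ at $s$ and vanishes on all earlier terminals. Hence $\operatorname{var}(h)\ge(1-\theta_s)\nu(s)$. Along an edge inside $R_s$ it changes as $-y'$ does, and along an edge outside $R_s$ it changes as $y$ does. Along an edge of $\partial R_s$ it changes by at most the sum of their absolute changes. So $\operatorname{var}(h)$ is at most the left side of (2), which proves the claim.

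Condition on the choices for an active $s$. Each $t\ne s,t_0$ then contributes at least $\frac12\operatorname{var}(x_t;E_{s,t})$ to the double sum in expectation; for $t\in L$ it suffices to consider the event that its coin shows tails. An edge lies in $E_{s,t_0}$ for at most two active $s$. Also $\mathbb E[(1-\theta_s)\mathbf 1_{s\text{ active}}]=1/16$. By (2),
$$\mathbb E\,\Phi\le\sum_{t\ne t_0}\operatorname{var}(x_t)-\frac16\Big(\frac{\nu(L)}{16}-2\operatorname{var}(x_{t_0})\Big)\le\sum_{t\in X}\operatorname{var}(x_t)-\frac{\nu(L)}{96}.$$
For each $s$, the set $R_s$ and the status of $s$ take $O(|V|)$ values, and each term of $\Phi$ depends on the choices for at most two terminals. The method of conditional expectations therefore makes the rounding deterministic. $\square$

**Corollary 2.3.** *Let $0<\eta<1$. If the greedy solution and all solutions of Lemma 2.2 weigh more than $(2-\eta)\mathrm{OPT}$, then $\lambda>0$, the right side of (1) is at most $\eta\,\mathrm{OPT}$, and*
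$$D:=\sum_{t\in K}\nu(t)\Big(1-\frac{\nu(t)}{\lambda}\Big)\le288\,\eta\,\mathrm{OPT}.$$

*Proof.* The first two assertions follow from $\nu(K)>(2-\eta)\mathrm{OPT}$. For $0<\theta<1$, the prefix $L_\theta=\{t\in K:\nu(t)<\theta\lambda\}$ satisfies $\nu(L_\theta)\le96\eta\,\mathrm{OPT}+192\,\nu(L_\theta\setminus K^*)$. Integrating over $\theta$ gives
$$D\le96\eta\,\mathrm{OPT}+192\sum_{t\in K\setminus K^*}(\lambda-\nu(t)).$$
The last sum is at most $\eta\,\mathrm{OPT}$ by (1). $\square$

## 3. Small dense sets in a sharing graph

**Definition 3.1.** A *sharing graph* is a loopless graph with edge weights $H(u,v)\ge0$, a price $\lambda>0$, and vertex costs $c(v)$, where $c(v)$ is at least the weighted degree of $v$. Let $H(Y)$ be the total weight of the edges inside $Y$. The *gain* and the *defect* of a vertex set are
$$\operatorname{gain}(Y)=\lambda|Y|-c(Y)+\tfrac12H(Y),\qquad
\operatorname{def}(Y)=\sum_{v\in Y}|c(v)-\lambda|+\big(c(Y)-2H(Y)\big).$$

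In our application vertices are cuts, and $H$ measures their common edges. Both terms of the defect are nonnegative, and the defect is subadditive over disjoint unions. An induced subgraph of a sharing graph is again a sharing graph.

For a matrix $A$ we write $A(U)=\sum_{u,v\in U}A_{uv}$.

**Lemma 3.2.** *Let $A$ be a symmetric nonnegative matrix with row sums at most 2. Let $\varphi\ne0$ be a nonnegative vector with $\varphi^TA\varphi\ge q(\|\varphi\|_2^2+b\|\varphi\|_1^2)$, where $q>0$ and $b\ge0$. Then some nonempty level set $U$ of $\varphi$ satisfies $A(U)\ge\frac{q^2}{4}(|U|+b|U|^2)$.*

*Proof.* For $\theta>0$ let $U_\theta=\{v:\varphi_v^2>\theta\}$. Then $\int|U_\theta|\,d\theta=\|\varphi\|_2^2$ and $\int|U_\theta|^2\,d\theta\le\|\varphi\|_1^2$. By Cauchy–Schwarz,
$$\int A(U_\theta)\,d\theta=\sum_{u,v}A_{uv}\min\{\varphi_u^2,\varphi_v^2\}\ge\frac{(\varphi^TA\varphi)^2}{4\|\varphi\|_2^2}\ge\frac{q^2}{4}\big(\|\varphi\|_2^2+b\|\varphi\|_1^2\big).\qquad\square$$

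**Theorem 3.3.** *There are an absolute constant $C_0\ge1000$ and a deterministic algorithm with the following property. Its input is a sharing graph, an integer $m\ge16$, and $0<\varepsilon\le1/1000$, and its running time is polynomial in the input size and $1/\varepsilon$. If some set of $m$ vertices has defect at most $\varepsilon m\lambda$, it returns a set $Y$ with $1\le|Y|\le m/4$ and*
$$\operatorname{gain}(Y)\ge(\beta/C_0-C_0\varepsilon)\,\lambda|Y|,\qquad \beta=\exp\big(-C_0\varepsilon\sqrt{\ln m}\big).$$
*If the graph has at most $8m$ vertices, the same holds with $\beta=1$.*

*Proof.* Scale so that $\lambda=1$. Sums over $u,v$ range over ordered pairs.

*Step 1: a subgraph with short edges.* Consider the semidefinite program
$$\min\ \sum_v\big(|c(v)-1|+c(v)\big)\Theta_{vv}-\sum_{u,v}H(u,v)\Theta_{uv}
\quad\text{subject to:}\quad \operatorname{tr}\Theta=1,\ \ 0\preceq\Theta\preceq m\operatorname{Diag}(\Theta).$$
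An $m$-set $S$ gives the feasible point $\mathbf 1_S\mathbf 1_S^T/m$, of value $\operatorname{def}(S)/m$. The normalized identity matrix is strictly feasible, so we can compute a feasible $\Theta$ of value at most $2\varepsilon$.

Let $z_v=\Theta_{vv}$, and discard the vertices with $z_v=0$. Put $\Gamma_{uv}=\Theta_{uv}/\sqrt{z_uz_v}$ and $\omega_{uv}=H(u,v)\sqrt{z_uz_v}$. Then $\Gamma$ is the Gram matrix of unit vectors $y_v$, and $\Gamma\preceq mI$. The objective is a sum of three nonnegative terms:
$$\sum_vz_v|c(v)-1|+\Big(\sum_vz_vc(v)-\sum_{u,v}\omega_{uv}\Big)+\sum_{u,v}\omega_{uv}(1-\Gamma_{uv})\le2\varepsilon.$$
In particular $\sum\omega_{uv}\ge1-2\varepsilon$.

Delete the edges with $\Gamma_{uv}<1-16\varepsilon$. They carry $\omega$-weight at most $1/8$. Delete also the vertices with $c(v)>1+1000\varepsilon$. Over these vertices $\sum z_vc(v)\le0.002+2\varepsilon\le0.004$. By Cauchy–Schwarz, the pairs that involve them carry $\omega$-weight at most $2\sqrt{0.004\cdot1.002}<0.13$.

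More than $1/2$ of $\omega$-weight remains, and all remaining degrees are at most 2. Lemma 3.2 with $\varphi=\sqrt z$, $q=1/2$, and $b=0$ gives a subgraph of average degree at least $1/16$. Repeatedly deleting vertices of degree below $1/32$ cannot exhaust it. We obtain a nonempty vertex set $N$ with weighted adjacency matrix $A$ and degrees $\pi_v\in[1/32,2]$.

*Step 2: a random walk.* Let $\Pi=\operatorname{Diag}(\pi)$, $\hat A=\Pi^{-1/2}A\Pi^{-1/2}$, and $T=\lceil\sqrt{\ln m}/\varepsilon\rceil$. Restrict $\Gamma$ to $N$, and put $\Theta'=\Pi^{1/2}\Gamma\Pi^{1/2}/\pi(N)$. This matrix is positive semidefinite with trace 1, and $\operatorname{tr}(\Theta'\hat A)\ge1-16\varepsilon$. From $\Theta'\preceq m\Pi/\pi(N)$ and Jensen's inequality in an eigenbasis of $\hat A$,
$$m\sum_v\frac{\pi_v}{\pi(N)}(\hat A^{2T})_{vv}\ge\operatorname{tr}(\Theta'\hat A^{2T})\ge(1-16\varepsilon)^{2T}\ge e^{-34\varepsilon T}.$$
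So for some $v$ the nonnegative vectors $p_j=\hat A^j\mathbf 1_{\{v\}}$ satisfy $\|p_T\|_2^2\ge e^{-34\varepsilon T}/m$. Their Euclidean norms are nonincreasing. Since $\hat A\sqrt\pi=\sqrt\pi$, we also have $\|p_j\|_1\le8$.

Choose $j<T$ with $\|p_{j+1}\|_2^2\ge\alpha\|p_j\|_2^2$, where $\alpha=e^{-34\varepsilon}m^{-1/T}$, and let $h=p_j+p_{j+1}$. We have $h^T\hat Ah\ge2\|p_{j+1}\|_2^2$ and $\|p_j\|_2\le\|h\|_2\le2\|p_j\|_2$. As $A\ge\hat A/32$ entrywise,
$$h^TAh\ge\frac{\alpha}{64}\|h\|_2^2,\qquad \|h\|_1^2\le256\,m\,e^{34\varepsilon T}\|h\|_2^2. \tag{3}$$

*Step 3: reweighting.* We now remove the factor $e^{34\varepsilon T}$. Let $s=68\varepsilon T$ and $R=\lceil s^2\rceil$. Using independent uniform signs $\xi_{ij}$, where $i$ ranges over the coordinates of the $y_v$, define
$$F_v=e^{-s/2}\prod_i\prod_{j=1}^R\big(1+\xi_{ij}\sqrt{s/R}\;y_{v,i}\big)>0,\qquad \varphi_v=h_vF_v.$$
Then $\mathbb E[F_uF_v]=e^{-s}\prod_i(1+s\,y_{u,i}y_{v,i}/R)^R$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,
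$$e^{-1}e^{-s(1-\Gamma_{uv})}\le\mathbb E[F_uF_v]\le e^{-s(1-\Gamma_{uv})}.$$
From $\Gamma^2\preceq m\Gamma$ we get $\sum_v\Gamma_{uv}^2\le m$. Thus each row of $\Gamma$ has at most $4m$ entries that are at least $1/2$. Together with (3), this gives
$$\mathbb E\|\varphi\|_2^2\le\|h\|_2^2,\qquad
\mathbb E\|\varphi\|_1^2\le e^{-s/2}\|h\|_1^2+4m\|h\|_2^2\le260\,m\|h\|_2^2,$$
$$\mathbb E[\varphi^TA\varphi]\ge\frac{\alpha e^{-16\varepsilon s}}{64e}\|h\|_2^2.$$
For $q=10^{-5}\alpha e^{-16\varepsilon s}$, the quantity $\varphi^TA\varphi-q(\|\varphi\|_2^2+\|\varphi\|_1^2/m)$ therefore has positive expectation. It is a linear combination of the products $F_uF_v$, whose conditional expectations are explicit. We fix the signs one at a time so that it stays positive. Lemma 3.2 then gives a nonempty $U$ with
$$A(U)\ge q'\big(|U|+|U|^2/m\big), \tag{4}$$
where $q'=q^2/4$. By the choice of $T$, we have $q'\ge10^{-11}\exp(-O(\varepsilon\sqrt{\ln m}))$. If the graph has at most $8m$ vertices, we skip Steps 2 and 3, because $U=N$ satisfies (4) with $q'=1/288$.

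*Step 4: thinning.* If $|U|\le m/4$, take $Y=U$. Otherwise delete vertices of minimum degree until $\lfloor m/4\rfloor$ remain. These deletions do not decrease $A(U)/(|U|(|U|-1))$, and $\lfloor m/4\rfloor-1\ge m/8$. In both cases $A(Y)\ge q'|Y|/8$. Hence $\operatorname{gain}(Y)\ge(q'/32-1000\varepsilon)|Y|$.

It suffices to compute the irrational quantities above to polynomially many bits. This changes the lower bound on $q'$ by at most a constant factor, which $C_0$ absorbs. $\square$

## 4. Eliminating the nonterminals

A *packing* is a family $x=(x_j)$ of nonnegative functions on $V$ whose sum is at most 1 everywhere. Orient each edge $e=uv$ arbitrarily. Let $P_e$ be the sum of the positive differences $x_j(u)-x_j(v)$, and let $N_e$ be the sum of the absolute values of the negative ones. Define
$$\psi_e(x)=P_e+N_e-\tfrac12\min\{P_e,N_e\}=\tfrac34(P_e+N_e)+\tfrac14|P_e-N_e|,\qquad \Psi(x)=\sum_ew(e)\psi_e(x).$$
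The second expression shows that $\Psi$ can be minimized by linear programming.

**Lemma 4.1** (after [3]). *Given a packing $x$, we can find in polynomial time disjoint sets $U_j$ with $\{x_j=1\}\subseteq U_j\subseteq\{x_j>0\}$ and $w(\bigcup_j\partial U_j)\le\Psi(x)$.*

*Proof.* Choose $\theta$ uniformly in $(0,1)$, and scan the indices in increasing or decreasing order with equal probability. Assign $v$ to the first $j$ with $x_j(v)>\theta$, if there is one.

For an edge $e=uv$, move from $x(u)$ to $x(v)$ monotonically in every coordinate. First use steps that raise one coordinate and lower another equally, of total length $\min\{P_e,N_e\}$. Then use steps in a single coordinate, of total length $|P_e-N_e|$. A step of the second kind and length $\xi$ changes the assignment with probability at most $\xi$.

Split each step of the first kind so that one of its coordinates, say $i$, is at least the other, say $j$, throughout. If coordinate $j$ crosses $\theta$ and coordinate $i$ does not, then coordinate $i$ exceeds $\theta$ at both ends. In that case the assignment changes only if $j$ is scanned before $i$. Such a step of length $\xi$ thus changes the assignment with probability at most $3\xi/2$. In total, $e$ is cut with probability at most $\psi_e(x)$. There are polynomially many outcomes, and we take the best. $\square$

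For $B\subseteq X$ let $f(B)=\min\{d(U):U\cap X=B\}$. The next lemma constructs a single sharing graph that reflects every collection of nearly minimum cuts whose union has a small boundary.

**Lemma 4.2.** *Given a family $\mathcal B$ of disjoint nonempty terminal sets and a price $\lambda$, we can compute in polynomial time a sharing graph with vertex set $\mathcal B$ and the following properties.*

*(a) For any $Y\subseteq\mathcal B$, we can find in polynomial time edges of weight at most $c(Y)-H(Y)/2$ that separate each $B\in Y$ from $X\setminus B$.*

*(b) Let $S\subseteq\mathcal B$, and let $U_B$, $B\in S$, be disjoint sets with $U_B\cap X=B$ and union $W$. Then*
$$\operatorname{def}(S)\le\sum_{B\in S}|d(U_B)-\lambda|+12\Delta,\qquad\text{where }\ \Delta=\sum_{B\in S}\big(d(U_B)-f(B)\big)+2d(W).$$

*Proof.* Let $x=(x_B)_{B\in\mathcal B}$ minimize $\Psi$ among the packings with $x_B=1$ on $B$ and $x_B=0$ on $X\setminus B$. Put $c(B)=\operatorname{var}(x_B)$, which is at least $f(B)$. Whenever $x_B$ and $x_{B'}$ change in opposite directions along $e=uv$, add to $H(B,B')$ the amount
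$$w(e)\,\frac{|x_B(u)-x_B(v)|\cdot|x_{B'}(u)-x_{B'}(v)|}{\max\{P_e,N_e\}}.$$
The degree of $B$ is then at most $c(B)$.

Let $P_e^Y,N_e^Y$ be the parts of $P_e,N_e$ that come from $Y$. The edge $e$ contributes
$$w(e)\,P_e^YN_e^Y/\max\{P_e,N_e\}\le w(e)\min\{P_e^Y,N_e^Y\}$$
to $H(Y)$, where $0/0$ is read as $0$. Part (a) follows by applying Lemma 4.1 to $(x_B)_{B\in Y}$.

For (b), let $a=\sum_{B\in S}d(U_B)$ and $\bar S=\mathcal B\setminus S$. Write "in" for the edges with both ends in $W$, and "out" for those with neither. Put
$$\alpha_1=\sum_{\rm in}w(e)(P_e^S+N_e^S),\qquad \alpha_2=\sum_{\rm out}w(e)(P_e^S+N_e^S),$$
$$\alpha_3=\sum_{\rm in}w(e)(P_e^{\bar S}+N_e^{\bar S}),\qquad \alpha_4=\sum_{\rm in}w(e)|P_e-N_e|.$$
We compare $x$ with the feasible packing $x'$ given by $x'_B=\mathbf 1_{U_B}$ for $B\in S$ and $x'_B=x_B\mathbf 1_{V\setminus W}$ for $B\in\bar S$.

Since $\psi_e\le3/2$, the edges touching $W$ contribute at most $\frac32w(\bigcup\partial U_B)=\frac34(a+d(W))$ to $\Psi(x')$. On every other edge, $\psi_e(x')\le\psi_e(x)-\frac12(P_e^S+N_e^S)$, because $\psi_e$ grows at rate at least $1/2$ in each of $P_e$ and $N_e$. The optimality of $x$ gives
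$$\alpha_1+\tfrac23\alpha_2+\alpha_3+\tfrac13\alpha_4\le a+d(W).$$
On the other hand, $\operatorname{var}(x_B\mathbf 1_W)\ge f(B)$ for $B\in S$. Summing over $S$ and using $\sum_Bx_B\le1$ on the edges of $\partial W$, we get $\alpha_1\ge\sum_{B\in S}f(B)-d(W)\ge a-\Delta$. The first of these inequalities and the previous display give
$$\tfrac23\alpha_2+\alpha_3+\tfrac13\alpha_4\le\Delta.$$

It follows that $c(S)\le\alpha_1+\alpha_2+2d(W)\le a+3\Delta$. Both $c(B)$ and $d(U_B)$ are at least $f(B)$, so $\sum_{B\in S}|c(B)-d(U_B)|\le5\Delta$. Finally,
$$\frac{2P_e^SN_e^S}{\max\{P_e,N_e\}}\ge2\min\{P_e,N_e\}-2(P_e^{\bar S}+N_e^{\bar S})=(P_e^S+N_e^S)-(P_e^{\bar S}+N_e^{\bar S})-|P_e-N_e|.$$
Hence $2H(S)\ge\alpha_1-\alpha_3-\alpha_4\ge a-4\Delta$, and $c(S)-2H(S)\le7\Delta$. Adding the bounds $5\Delta$ and $7\Delta$ proves (b). $\square$

## 5. A reduction to sharing graphs

**Definition 5.1.** An integer $m$ is *admissible* if $1/\delta\le m<\min\{k,\,2(|X|-k)\}$. A *$\delta$-routine* takes a sharing graph and an admissible $m$. If some $m$-set has defect at most $\delta m\lambda$, it returns a set $Y$ with $1\le|Y|\le m/4$ and $\operatorname{gain}(Y)\ge\delta\lambda|Y|$. Otherwise its output is arbitrary.

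We show that a $\delta$-routine yields a $(2-\Omega(\delta))$-approximation.

Let $\gamma_0=1/(4C_0)$ and $\delta_0=1/(4C_0^2)$. Fix an integer $M\ge17$ such that, for every $m\ge M-1$, the number $\varepsilon_m=20000/m$ satisfies $\varepsilon_m\le\delta_0$ and $\exp(-C_0\varepsilon_m\sqrt{\ln m})\ge1/2$. Let $\sigma=1/(200M^2)$. Given a rational $0<\delta\le\delta_0$, put $\eta=\delta/C_2$. Here $C_2$ is a sufficiently large absolute constant, chosen last, so that $\eta$ is as small as we need. Constants in $O(\cdot)$ do not depend on $C_2$.

The algorithm computes the solutions of section 2 and three more, described below, and returns the lightest. *Throughout the analysis we assume, for a contradiction, that all of them weigh more than $(2-\eta)\mathrm{OPT}$.*

Let $L=\{t\in K:\nu(t)<(1-\sigma)\lambda\}$ and $r=k-1-|L|\ge1$. With $D$ as in Corollary 2.3,
$$\nu(L)\le D/\sigma,\qquad \sum_{t\in K\setminus L}(\lambda-\nu(t))\le2D.$$
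Since $(2-\eta)\mathrm{OPT}<\nu(L)+r\lambda$ and $\eta$ is small, $\mathrm{OPT}\le r\lambda$.

Let $I_0=\{i\ge1:s_i\notin L\}$. Then $|I_0|=r+|L\setminus K^*|$, and each member of $L\setminus K^*$ contributes at least $\sigma\lambda$ to (1). Equation (1) and Corollary 2.3 therefore give
$$0\le|I_0|-r=O(\eta r),\qquad\sum_{i\in I_0}|a_i-\lambda|=O(\eta r\lambda),\qquad\sum_{i\notin I_0}a_i=O(\eta r\lambda). \tag{5}$$
This implies $r\ge2$. Otherwise $I_0$ would consist of one index $i$, and $a_i>\sum_{j\ne i}a_j$, which is impossible.

An edge set *saves* $s$ if, for some $q\le r$, it separates $1+|L|+q$ terminals pairwise and weighs at most $\nu(L)+q\lambda-s$. Proposition 2.1 completes such a set to a solution of weight at most
$$\nu(L)+r\lambda-s\le\nu(K)+2D-s\le(2+576\eta)\mathrm{OPT}-s.$$
Hence every edge set that the algorithm completes has
$$s<600\,\eta r\lambda. \tag{6}$$

### 5.1. A laminar family

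Start with $Z=L\cup\{t_0\}$ and $F=\bigcup_{t\in L}\partial C_t$. While $|Z|\le k-2$, look for terminals $t,t'\notin Z$ and a packing $(x_t,x_{t'})$ that vanishes on $Z$ and satisfies $x_t(t)=x_{t'}(t')=1$ and $\Psi\le(2-\sigma)\lambda$. If there is one, add the edges given by Lemma 4.1 to $F$, and add $t,t'$ to $Z$. Otherwise stop. The completion of $F$ is the first of the three additional solutions.

After $p$ successful steps, $F$ separates $Z$ pairwise and saves $p\sigma\lambda$. By (6), $p=O(\eta r)$, and in particular $p<r/8$. As $r\ge2$, we have $|Z|=k-r+2p\le k-2$, so the loop stopped because no pair was found.

Indicator functions of disjoint sets form a packing. Hence any two disjoint sets $U,U'$ that avoid $Z$ and each contain a terminal satisfy
$$d(U)+d(U')-\tfrac12w(U,U')>(2-\sigma)\lambda. \tag{7}$$
By the choice of $L$, any set $U$ that avoids $Z$ and contains a terminal satisfies
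$$d(U)\ge(1-\sigma)\lambda. \tag{8}$$

Let $\mathcal L$ be the family of nonempty sets $B\subseteq X\setminus Z$ with $f(B)\le(1+\sigma)\lambda$. For $B\in\mathcal L$, let $R_B$ be an inclusion-minimal set attaining $f(B)$. By posimodularity, disjoint members of $\mathcal L$ have disjoint sets $R_B$.

**Claim 5.2.** *The family $\mathcal L$ is laminar and can be computed in polynomial time.*

*Proof.* Suppose that $B\cap B'$, $B\setminus B'$, and $B'\setminus B$ are all nonempty. Let $U=R_B\cap R_{B'}$ and $U'=R_B\setminus R_{B'}$. Submodularity, posimodularity, and (8) give $d(U),d(U')\le(1+3\sigma)\lambda$. The left side of (7) equals
$$\tfrac34\big(d(U)+d(U')\big)+\tfrac14d(R_B)\le\tfrac14(7+19\sigma)\lambda,$$
which contradicts (7).

To list $\mathcal L$, branch on the membership of each terminal. One minimum cut computation tests whether the decisions made so far extend to a member of $\mathcal L\cup\{\emptyset\}$. Since $|\mathcal L|\le2|X|$, the search has polynomial size. $\square$

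The *parent* of $B\in\mathcal L$ is the smallest member of $\mathcal L\cup\{X\}$ that properly contains $B$. Call $B$ a *label* if its leader differs from the leader of its parent. Distinct labels have distinct leaders. For each parent, apply Lemma 4.2 to the labels among its children, and let $H$ be the disjoint union of the resulting sharing graphs.

Let $Y$ be a set of labels. The edges from Lemma 4.2(a) separate the leaders of $Y$ from $Z$. They also separate these leaders from each other, because a label contains no terminal earlier than its leader. If $2p+|Y|\le r$, these edges together with $F$ therefore save at least $\operatorname{gain}(Y)$.

### 5.2. Locating the optimum

This subsection is used only in the analysis. Let
$$I=\{i\in I_0:\ V_i\cap Z=\emptyset,\ a_i\le(1+\sigma)\lambda\},\qquad T_i=V_i\cap X,\qquad W=\bigcup_{i\in I}V_i.$$
Then $T_i\in\mathcal L$ for $i\in I$. The parts indexed by $I_0$ avoid $L\cup\{t_0\}$, so at most $2p$ of them meet $Z$. With (5) this gives $|I_0\setminus I|=O(\eta r)$ and $d(W)\le\sum_{i\notin I}a_i=O(\eta r\lambda)$. Also $f(T_i)\ge\nu(s_i)$.

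By (1) and (5), there is thus an absolute constant $C_1\ge1200/\gamma_0$ such that $\zeta=C_1\eta r$ satisfies
$$\big||I|-r\big|\le\zeta,\qquad\sum_{i\in I}|a_i-\lambda|\le\zeta\lambda,\qquad\sum_{i\in I}\big(a_i-f(T_i)\big)\le\zeta\lambda,\qquad d(W)\le\zeta\lambda. \tag{9}$$
We take $\eta$ small enough that $\zeta\le r/200$. In particular $2\le|I|\le\min\{k-1,2r\}$.

**Claim 5.3.** *There is a multiflow in $G[W]$, within the capacities $w$, that sends $Q(i,j)\le w(V_i,V_j)\le6\sigma\lambda$ units between $T_i$ and $T_j$ for all distinct $i,j\in I$, and whose totals $Q(i)=\sum_jQ(i,j)$ satisfy $\sum_{i\in I}(a_i-Q(i))\le3\zeta\lambda$.*

*Proof.* The bound on $w(V_i,V_j)$ follows from (7). For each $i$, take a maximum flow from $T_i$ to $V\setminus V_i$, decomposed into paths that stop as soon as they leave $V_i$. Its value is at least $f(T_i)$. So it leaves at most $a_i-f(T_i)$ of the capacity of $\partial V_i$ unused.

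On each edge between $V_i$ and $V_j$, keep the smaller of the two flow amounts and join the paths from the two sides. The capacity left unused on this edge is at most the sum of the amounts that the two flows left unused. Hence
$$\sum_{i\in I}(a_i-Q(i))\le d(W)+2\sum_{i\in I}\big(a_i-f(T_i)\big)\le3\zeta\lambda.\qquad\square$$

Call $A\in\mathcal L\cup\{X\}$ a *node* if the set $I_A=\{i\in I:A\text{ is the parent of }T_i\}$ is nonempty. The nodes form a forest under inclusion. A node is *large* if $|I_A|\ge M$ and *small* otherwise. Let $g$ be the number of nodes and $b$ the number of large nodes.

By laminarity, each $T_i$ with $i\in I$ is either properly contained in a given node $A$ or disjoint from it. The set $J_A=\{i\in I:T_i\subseteq A\}$ is thus the union of the sets $I_{A'}$ over the nodes $A'\subseteq A$. If $A=X$, then $J_A=I$. Otherwise all flow between $J_A$ and $I\setminus J_A$ crosses $\partial R_A$. In both cases
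$$Q(J_A,I\setminus J_A)\le(1+\sigma)\lambda. \tag{10}$$

**Lemma 5.4.** $g\le6b+60\zeta$.

*Proof.* Let $\mu_i=\max\{\lambda-Q(i),0\}$. By (9) and Claim 5.3, $\mu(I)\le4\zeta\lambda$. If $J\subseteq I$ and $|J|\le3M$, then $6\sigma|J|^2\le0.27$, and so
$$\mu(J)\ge(|J|-0.27)\lambda-Q(J,I\setminus J). \tag{11}$$
We charge at least $\lambda/2$ for each of the following configurations in the forest.

*A small leaf $A$ with $|I_A|\ge2$.* Here $I_A=J_A$, and (10) and (11) give $\mu(I_A)\ge\lambda/2$.

*A leaf $A$ with $I_A=\{i\}$.* Since $|I|\ge2$, we have $A\ne X$. The terminals of the nonempty set $A\setminus T_i$ lie outside $W$. Hence $d(R_A\setminus W)\ge(1-\sigma)\lambda$ by (8). Put $\beta_A=w(R_A\setminus W,W)$. The edges of $\partial R_A$ that are not inside $W$ weigh at least $(1-\sigma)\lambda-\beta_A$, so those inside $W$ weigh at most $2\sigma\lambda+\beta_A$. All flow from $T_i$ crosses the latter edges. Thus $\mu_i+\beta_A\ge\lambda/2$. The sets $R_A$ of different leaves are disjoint, so $\sum\beta_A\le d(W)\le\zeta\lambda$.

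*Three consecutive small nodes $A_1\supset A_2\supset A_3$, each with exactly one child.* Let $A_4$ be the child of $A_3$, and let $J=I_{A_1}\cup I_{A_2}\cup I_{A_3}=J_{A_1}\setminus J_{A_4}$. By (10), $Q(J,I\setminus J)\le2(1+\sigma)\lambda$. As $|J|\ge3$, inequality (11) gives $\mu(J)\ge\lambda/2$.

Divide each maximal path of small nodes with one child into disjoint triples, leaving at most two nodes over. Let $n_1$ be the number of small leaves and $n_2$ the number of triples. The charges total at most $5\zeta\lambda$, so $n_1+n_2\le10\zeta$.

There are at most $b+n_1$ leaves, and fewer nodes with two or more children. Hence at most $2b+2n_1$ nodes lie outside the paths. Each path sits directly above a different one of these nodes. Therefore $g\le3(2b+2n_1)+3n_2\le6b+60\zeta$. $\square$

**Lemma 5.5.** *One of the following holds.*

*(A) We have $\zeta\ge1/66$, and there is a set $S$ of labels with $r/2\le|S|\le|I|$ and $\operatorname{def}(S)\le10^4\zeta\lambda$.*

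*(B) There are more than $\zeta/2$ disjoint sets of labels, each of size between $M-1$ and $|I|$ and of defect at most $20000\lambda$.*

*Proof.* If $i$ and $j$ belong to different sets $I_A$, then some $J_A$ contains exactly one of them. By (10), $\sum_AQ(I_A,I\setminus I_A)\le2(1+\sigma)\lambda g$. Since $Q(i,j)\le w(V_i,V_j)$,
$$d\Big(\bigcup_{i\in I_A}V_i\Big)\le\sum_{i\in I_A}(a_i-Q(i))+Q(I_A,I\setminus I_A).$$
All but at most one of the sets $T_i$, $i\in I_A$, are labels. Let $S_A$ consist of these labels, and let $W_A$ be the union of the corresponding parts. Omitting one part raises the boundary weight by at most $(1+\sigma)\lambda$. Hence $\sum_Ad(W_A)\le(3\zeta+4g)\lambda$.

Lemma 4.2(b), the bounds (9), and Lemma 5.4 now give
$$\sum_A\operatorname{def}(S_A)\le(85\zeta+96g)\lambda\le10^4\max\{b,\zeta\}\,\lambda.$$
If $b\le\zeta$, then $1\le g\le66\zeta$. The set $S=\bigcup_AS_A$ has at least $r-67\zeta\ge r/2$ members, and (A) holds. If $b>\zeta$, then at least half of the large nodes have $\operatorname{def}(S_A)\le20000\lambda$, and (B) holds. $\square$

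### 5.3. Choosing the labels

The following procedure has a parameter $\gamma>0$. Start with $Y=\emptyset$. While $|Y|<r/4$, generate these candidates in the sharing graph $H-Y$:

- every single label;
- the output of Theorem 3.3 with $\varepsilon=\varepsilon_m$, for each $M-1\le m\le2r$;
- the output of Theorem 3.3 with $\varepsilon=\delta$, for each $1/\delta\le m\le2r$;
- the output of the $\delta$-routine, for each admissible $m$.

If a candidate $Y'$ has $1\le|Y'|\le r/2$ and $\operatorname{gain}(Y\cup Y')\ge\operatorname{gain}(Y)+\gamma\lambda|Y'|$, add it to $Y$. If no candidate qualifies, stop. Note that
$$\operatorname{gain}(Y\cup Y')=\operatorname{gain}(Y)+\operatorname{gain}(Y')+\tfrac12H(Y,Y').$$

At the end $|Y|\le3r/4$, so $2p+|Y|\le r$. We add the edges for $Y$ to $F$ and complete the result. The saving is at least $\gamma\lambda|Y|$, and (6) gives
$$|Y|<600\,\eta r/\gamma. \tag{12}$$
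The last two solutions of the algorithm come from running this procedure with $\gamma=\gamma_0$ and with $\gamma=2400\eta$. By (12), both runs end with $|Y|<r/4$, and hence because no candidate qualifies.

Suppose that (B) holds, and consider the run with $\gamma=\gamma_0$. By (12), $|Y|<\zeta/2$, so one of the sets in (B) is disjoint from $Y$. If its size is $m$, its defect is at most $\varepsilon_mm\lambda$. By the choice of $M$, Theorem 3.3 returns a nonempty $Y'$ with $|Y'|\le m/4\le r/2$ and $\operatorname{gain}(Y')\ge\gamma_0\lambda|Y'|$. This candidate qualifies, a contradiction.

Suppose that (A) holds, and consider the run with $\gamma=2400\eta$. Let $S'=S\setminus Y$ and $m=|S'|>r/4$. No single label qualifies, so $H(B,Y)<2(c(B)-\lambda+\gamma\lambda)$ for every $B\in S'$. Therefore
$$\operatorname{def}(S')\le\operatorname{def}(S)+\sum_{B\in S'}H(B,Y)\le3\operatorname{def}(S)+2\gamma\lambda m\le(120000\,C_1+4800)\,\eta m\lambda.$$
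Also $m>r/4\ge1/(264\,C_1\eta)$, because $\zeta\ge1/66$. For large $C_2$ we thus have $\operatorname{def}(S')\le\delta m\lambda$, $m\ge1/\delta$, and $\delta\ge\gamma$.

If $r<|X|-k$, then $m$ is admissible, since $m\le\min\{k-1,2r\}$. The $\delta$-routine then supplies a qualifying candidate. If $r\ge|X|-k$, the number of labels is at most $|X\setminus Z|\le|X|-k+r\le2r\le8m$. Theorem 3.3 then applies with $\beta=1$. It supplies a qualifying candidate, because $1/C_0-C_0\delta\ge\delta$. In both cases we have a contradiction.

The assumption made at the start of the section is therefore false. (If $\lambda=0$, or if the loop of section 5.1 ends with $|Z|>k-2$ or $p\ge r/8$, the algorithm skips the remaining stages. The analysis shows that it has then already found a good solution.) We have proved the following.

**Theorem 5.6.** *For every rational $0<\delta\le\delta_0$, the Steiner $k$-cut problem can be approximated within $2-\delta/C_2$ in deterministic polynomial time, given polynomially many calls to a $\delta$-routine on sharing graphs with fewer than $|X|$ vertices.*

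## 6. Two approximation guarantees

Our first routine is the algorithm of section 3.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that the Steiner $k$-cut problem has a deterministic polynomial-time approximation algorithm with ratio*
$$2-c\,\frac{\ln\ln\kappa}{\sqrt{\ln\kappa}},\qquad\kappa=\max\{3,\min\{k,|X|-k\}\}.$$

*Proof.* Let $\delta^*=\ln\ln\kappa/(8C_0^2\sqrt{\ln\kappa})$, and choose a rational $\delta\in[\delta^*/2,\delta^*]$. Since $\ln y\le2y^{1/4}$ for $y\ge1$,
$$\delta\le\frac{(\ln\kappa)^{-1/4}}{4C_0^2}\le\delta_0.$$
An admissible $m$ satisfies $16\le m<2\kappa$, so $\sqrt{\ln m}\le2\sqrt{\ln\kappa}$. Hence $\exp(-C_0\delta\sqrt{\ln m})\ge(\ln\kappa)^{-1/4}\ge4C_0^2\delta$. With $\varepsilon=\delta$, Theorem 3.3 returns a set of gain at least $3C_0\delta\lambda|Y|$. It is therefore a $\delta$-routine, and Theorem 5.6 applies. $\square$

Our second routine comes from an arbitrary $k$-cut algorithm.

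**Lemma 6.2.** *Let $0<\varepsilon\le1$ and $\delta=\delta_0\varepsilon$. A $\delta$-routine can be implemented in polynomial time with one call to a $(2-\varepsilon)$-approximation algorithm for the weighted $(m+1)$-cut problem.*

*Proof.* Scale so that $\lambda=1$, and note that $\delta\le\varepsilon/4096$. Give each vertex the penalty $\rho(v)=\varepsilon/16+128|c(v)-1|$. Add a vertex $o$, joined to each $v$ by an edge of weight $c(v)-\deg_H(v)+\rho(v)$.

If $|S|=m$ and $\operatorname{def}(S)\le\delta m$, isolating every vertex of $S$ costs
$$c(S)-H(S)+\rho(S)\le\Big(\frac12+\frac{\varepsilon}{16}+129\delta\Big)m\le\Big(\frac12+\frac\varepsilon8\Big)m.$$
The $(m+1)$-cut algorithm thus gives a partition of weight at most $(1-\varepsilon/4)m$ with $m$ parts that do not contain $o$. Merge each of these parts that has total penalty at least 1 into the part of $o$. Each merge lowers the weight by at least 1. Let $U_1,\dots,U_{m'}$ be the remaining parts without $o$. The weight is now at most $m'-\varepsilon m/4$, and in particular $m'\ge1$.

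Suppose that $H(U_i)>(|U_i|-1)/2$ for some $i$. Then $|U_i|\ge2$, so $H(U_i)>|U_i|/4$. From $\rho(U_i)<1$ we get $|U_i|<16/\varepsilon\le m/4$ and $\operatorname{gain}(U_i)\ge|U_i|/8-1/128\ge\delta|U_i|$. We return $U_i$.

Otherwise let $U=\bigcup_iU_i$, $u=|U|$, and $x=\sum_{v\in U}|c(v)-1|$. The weight of the partition is $c(U)-H(U)-\sum_iH(U_i)+\rho(U)$. Comparing this with $m'-\varepsilon m/4$ gives
$$H(U)\ge\frac{u-m'}2+\frac{\varepsilon m}4+127x.$$
In particular $u\ge2$. All edges from $U$ to $o$ are cut, so $\rho(U)\le m$. Hence $u\le16m/\varepsilon$ and $x\le m/128$.

Let $Y$ be a uniformly random subset of $U$ of size $j=\min\{u,\lfloor m/4\rfloor\}$. Then
$$\mathbb E\operatorname{gain}(Y)\ge\frac ju\Big(\frac\theta2H(U)-x\Big),\qquad\theta=\frac{j-1}{u-1}\ge\min\Big\{1,\frac m{8u}\Big\}.$$
If $u\le2m$, then $\theta\ge1/16$, and the expression in parentheses is at least $\varepsilon m/128\ge\varepsilon u/256$. If $u>2m$, then $H(U)\ge u/4$, and the expression is at least $m/64-m/128\ge\varepsilon u/2048$. In both cases $\mathbb E\operatorname{gain}(Y)\ge\delta j$. The method of conditional expectations finds a set with at least this gain. $\square$

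Combining Lemma 6.2 with Theorem 5.6 gives our second result.

**Theorem 6.3.** *There is an absolute constant $c'>0$ with the following property. Let $0<\varepsilon\le1$ be rational, and let $\mathcal A$ be a $(2-\varepsilon)$-approximation algorithm for the weighted $k'$-cut problem for all $k'\le k$. Then the Steiner $k$-cut problem can be approximated within $2-c'\varepsilon$ in deterministic polynomial time, given polynomially many calls to $\mathcal A$ on graphs with at most $|X|$ vertices.*

## 7. Conclusions

The ratio for the Steiner $k$-cut problem can be kept $\Omega(\log\log k/\sqrt{\log k})$ below 2 in polynomial time. Under the Small Set Expansion Hypothesis, and unless P = NP, this distance cannot be made a constant [11]. By Theorem 6.3, allowing nonterminals costs at most a constant factor in the distance. We leave three questions.

- Can the exponent $1/2$ of $\log k$ be lowered? By Theorem 5.6, it would suffice to strengthen Theorem 3.3.
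- Can the constant in Theorem 6.3 be brought close to 1 for small $\varepsilon$?
- Does a compact convex relaxation of the Steiner $k$-cut problem have integrality gap at most $2-1/\operatorname{polylog}k$?
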